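# A Sign Test for Stationary Sequences of the Fischer–Burmeister Merit Function on a Class of Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complementarity problems defined by a monotone $C^1$ map $F$ for which each function $t\mapsto d^TF(x+td)$ is constant or a diffeomorphism of $\mathbb R$. Every monotone linear complementarity problem is of this kind. For these problems, a sequence with bounded Fischer–Burmeister merit values is minimizing if and only if it is stationary and the negative part of its residual tends to zero. No asymptotic regularity, Jacobian bound or solvability is assumed. We quantify this test, find the at most $2^n$ limiting residuals of stationary sequences, and show that no larger class of monotone $C^1$ maps closed under affine substitutions admits the test. For general maps, we answer a question of Fukushima and Pang by showing that the Jacobian bound in their theorem cannot be deleted. We replace it by a weaker condition, which is exact for uniformly positive definite Jacobians.

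**Keywords** Complementarity problems, merit functions, minimizing sequences, stationary sequences, error bounds.

**AMS Subject Classifications** 90C30, 90C33

## 1 Introduction

Many descent methods for the nonlinear complementarity problem (NCP) are built on the merit function $\Psi=\frac12\|\Phi\|^2$, where $\Phi$ is the Fischer–Burmeister residual [6]. When the iterates are unbounded, one usually knows only that the gradients tend to zero, and one must ask whether the values approach the infimum. For convex functions this question was studied by Auslender and Crouzeix [1]; see also Chou, Ng and Pang [4].

Fukushima and Pang [7, Theorem 2] treated $\Psi$ along sequences on which both $\Psi$ and the Jacobians of the defining map $F$ are bounded. They proved that an *asymptotically regular* stationary sequence is minimizing, and that a minimizing sequence is stationary if the Jacobian is uniformly continuous near it. They also raised the question of whether the Jacobian bound can be dropped. Qi [13] showed that in the first implication it can be traded for an upper bound on the values of $F$, and that in the second it cannot be omitted. See also the account of sequential regularity in [5, Section 9.1].

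Asymptotic regularity is phrased in terms of the unknown infimum. Above that level it demands a uniform positivity of the Jacobians, which singular or infeasible problems may lack even when they are linear and monotone. Our main result, Theorem 1, removes this hypothesis for the monotone maps that we call *line-regular*. For these maps, and for sequences with bounded merit values,

$$
\Psi(x^k)\to\inf\Psi\quad\Longleftrightarrow\quad \nabla\Psi(x^k)\to0\ \text{ and }\ \Phi(x^k)_-\to0 .
$$

The theorem also describes all stationary sequences with bounded values and decides when all of them are minimizing. Theorem 2 turns the test into an error bound, and Theorem 3 shows that line-regularity is the right hypothesis. To our knowledge, Theorems 1 and 2 are new even for the monotone linear complementarity problem (LCP). For general maps, Theorems 4 and 5 address the question about the Jacobian bound; Theorem 4 contains [7, Theorem 2].

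Section 2 collects the tools. Section 3 deals with monotone problems and Section 4 with general ones. Variational inequalities, also studied in [7], are not considered.

We write $F'(x)$ for the Jacobian and $\nabla F(x)$ for its transpose. Norms are Euclidean, $\circ$ is the componentwise product, $a_-=\max(-a,0)$, and $e$ is the vector of ones. Positive (semi)definite matrices need not be symmetric.

## 2 Definitions and Background

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The NCP asks for $x\ge0$ with $F(x)\ge0$ and $x\circ F(x)=0$. Put

$$
\varphi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x)=\varphi(x_i,F_i(x)),\qquad \Psi=\tfrac12\|\Phi\|^2,
$$

and let $\Psi_{\inf}$ be the infimum of $\Psi$. A sequence $\{x^k\}$ is *minimizing* if $\Psi(x^k)\to\Psi_{\inf}$ and *stationary* if $\nabla\Psi(x^k)\to0$. It has *bounded values* if $\{\Psi(x^k)\}$ is bounded. Note that $\varphi(a,b)+a\to0$ when $a$ stays bounded and $b\to+\infty$.

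The first lemma rests on a computation familiar from smoothing methods [9].

**Lemma 1** *We have $\varphi(a,b)=p$ if and only if $a+p\ge0$, $b+p\ge0$ and $(a+p)(b+p)=p^2/2$.*

**Proof** The product identity is equivalent to $(a+b+p)^2=a^2+b^2$. If $\varphi(a,b)=p$, this holds, and $a+p=\sqrt{a^2+b^2}-b\ge0$; likewise $b+p\ge0$. Conversely, the three conditions give $(a+p)+(b+p)\ge\sqrt2|p|$. Hence $a+b+p\ge0$, and we may take square roots. □

With a point $x$ we associate

$$
p=\Phi(x),\quad u=x+p,\quad w=F(x)+p,\quad v_i=\frac{p_iw_i}{r_i},\quad z_i=\frac{p_iu_i}{r_i},
$$

where $r_i=\sqrt{x_i^2+F_i(x)^2}=u_i+w_i-p_i$. Quotients are read as zero when $r_i=0$. The vectors associated with $x^k$ carry the superscript $k$. Differentiation gives

$$
-\nabla\Psi(x)=v+\nabla F(x)z. \tag{1}
$$

By Lemma 1, we have $u,w\ge0$, the numbers $p_i,v_i,z_i$ have the same sign, and

$$
v_i+z_i-p_i=\sqrt{2v_iz_i}=\frac{p_i^2}{r_i}=\frac{2u_iw_i}{r_i}. \tag{2}
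$$

Since $|p_i-r_i|\le\sqrt2\,r_i$ and $r_i\le4\max(u_i,w_i)$, it follows that

$$
\tfrac12|p_i|\le|v_i|+|z_i|\le4|p_i|,\qquad \min(u_i,w_i)\le3\sqrt{v_iz_i}. \tag{3}
$$

The next lemma uses only these relations, so in it $F$ may depend on $k$.

**Lemma 2** *Suppose that $(p^k,v^k,z^k)\to(\bar p,\bar v,\bar z)$.*

*(a) If $w_i^k\to\infty$, then $u_i^k\to0$, $\bar v_i=\bar p_i$ and $\bar z_i=0$.*

*(b) If $\bar p_i\ne0$ and $\bar z_i=0$, then $w_i^k\to\infty$.*

*Both statements also hold with $(w,v)$ and $(u,z)$ interchanged.*

**Proof** In (a), the product $u_i^kw_i^k$ is bounded, so $u_i^k\to0$ and $w_i^k/r_i^k\to1$. In (b), we have $u_i^k/r_i^k\to0$, and $r_i^k\to\infty$ by (2). Hence $w_i^k/r_i^k\to1$. □

For the rest of this section $F$ is *monotone*, meaning that $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. Let $C$ be the closure of $\Phi(\mathbb R^n)$. The following proposition is an analog for $\Phi$ of results on minimal displacement vectors [12, 2]. Its proof solves a weighted complementarity problem of the type studied in [10].

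**Proposition 1** *Let $F$ be monotone. Then $C$ is the set of $p$ such that*

$$
(\eta+\zeta)^Tp+\sup_x\,[\eta^Tx+\zeta^TF(x)]\ge0\qquad\text{for all }\eta,\zeta\ge0. \tag{4}
$$

*In particular, $C$ is convex. Its point $p^*$ of least norm is nonnegative, and $\{x^k\}$ is minimizing if and only if $\Phi(x^k)\to p^*$.*

**Proof** The set defined by (4) is closed and convex. It contains $\Phi(\mathbb R^n)$ because $u,w\ge0$. Conversely, let $p^0$ satisfy (4), and let $p=p^0+\tau e$ with $\tau>0$. Then (4) is strict at $p$ whenever $(\eta,\zeta)\ne0$. It suffices to show that $p\in\Phi(\mathbb R^n)$.

Let $\beta(u)=-\frac12\sum_{p_i\ne0}p_i^2\log u_i$ for $u\ge0$, and $\beta=+\infty$ elsewhere. The sum of a continuous monotone map on $\mathbb R^n$ and the subdifferential of a closed proper convex function is maximal monotone. It therefore becomes surjective when $\varepsilon\,\mathrm{Id}$ is added, for any $\varepsilon>0$ [14, Chapter 12]. Applied to $F(\cdot-p)+p+\partial\beta$, this yields $u,w\ge0$ with

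$$
w=F(u-p)+p+\varepsilon u,\qquad u\circ w=\tfrac12\,p\circ p .
$$

If $(w,u)$ stays bounded along some sequence $\varepsilon\to0$, Lemma 1 gives $\Phi(u-p)=p$ at an accumulation point. Otherwise, let $(\eta,\zeta)$ be an accumulation point of $(w,u)/\|(w,u)\|$. Monotonicity of $F+\varepsilon\,\mathrm{Id}$ gives, for every $x$,

$$
\big(w-p-F(x)-\varepsilon(x+p)\big)^T(u-p-x)\ge0 .
$$

Divide by $\|(w,u)\|$ and use the fact that $w^Tu$ is constant. In the limit, $\eta^T(x+p)+\zeta^T(F(x)+p)\le0$ for all $x$, which contradicts strictness.

By (4), $C+\mathbb R^n_+\subset C$. Thus $\max(p^*,0)\in C$, which forces $p^*\ge0$. The last assertion follows from $\|p-p^*\|^2\le\|p\|^2-\|p^*\|^2$ for $p\in C$. □

A *line function* of $F$ with direction $d$ is a function $t\mapsto d^TF(x+td)$. It is nondecreasing. Put

$$
A=F'(0),\qquad q=F(0),\qquad V=\{d: d^T\nabla F(x)d=0\text{ for all }x\}.
$$

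The set $V$ is the common kernel of the positive semidefinite matrices $F'(x)+\nabla F(x)$, so it is a subspace. Let $P$ be the orthogonal projector onto $V^\perp$.

**Lemma 3** *Let $F$ be monotone. If one line function with direction $d$ is constant, then $d\in V$. For all $d\in V$ and all $x$,*

$$
\nabla F(x)d=-Ad,\qquad (Ad)^Tx+d^TF(x)=q^Td,\qquad F(x+d)=F(x)+Ad. \tag{5}
$$

*In particular, $\nabla F(x)=\nabla F(Px)$.*

**Proof** Let $d^TF(\bar x+td)=c$ for all $t$. By monotonicity, for every $y$,

$$
y^TF(\bar x+td)\le t\,\big(c-d^TF(\bar x+y)\big)+y^TF(\bar x+y).
$$

Taking for $y$ the coordinate vectors and their negatives shows that $F(\bar x+td)/t$ is bounded for $|t|\ge1$. If $f_\pm$ are accumulation points of this quotient as $t\to\pm\infty$, then

$$
y^Tf_+\le c-d^TF(\bar x+y)\le y^Tf_-\qquad\text{for all }y.
$$

Hence $f_+=f_-$, and $d^TF$ is affine. So $\nabla F(x)d$ does not depend on $x$. As $d^T\nabla F(\bar x)d=0$, we get $d\in V$ and $F'(x)d=-\nabla F(x)d=Ad$. This gives (5). The argument applies to every $d\in V$, since all line functions with such a direction are constant. □

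## 3 The Monotone NCP

Consider first the scalar maps $F\equiv1$ and $F\equiv-1$. For both, $x^k=k$ is stationary. In the first case $\Phi(x^k)\to-1$, and the sequence is not minimizing because $0$ is a solution. In the second case $\Phi(x^k)\to1=\inf\Phi$, and the sequence is minimizing. The Jacobians cannot tell the two cases apart, but the sign of the residual can.

**Definition 1** *A monotone $C^1$ map is* line-surjective *if each nonconstant line function maps $\mathbb R$ onto $\mathbb R$. It is* line-regular *if, in addition, each nonconstant line function has an everywhere positive derivative.*

Monotone affine maps and strongly monotone $C^1$ maps are line-regular. The property is preserved by sums and by the *affine substitutions* $G\mapsto E^TG(E\,\cdot+b)+q$, where $E$ is any rectangular matrix. Thus

$$
F(x)=Mx+q+E^TG(Ex)
$$

is line-regular when $M$ is positive semidefinite and $G$ is $C^1$ and strongly monotone. Composite structure of this type is familiar from the work of Luo and Tseng [11]. Every monotone polynomial map is line-surjective.

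**Lemma 4** *Let $F$ be line-surjective.*

*(a) If $\eta^T\zeta\ge0$ and $\eta^Tx+\zeta^TF(x)$ is bounded above on $\mathbb R^n$, then $\zeta\in V$ and $\eta=A\zeta$.*

*(b) If $\{x^k\}$ has bounded values, then $\{Px^k\}$ is bounded.*

**Proof** (a) Setting $x=t\zeta$ shows that $\zeta^TF(t\zeta)$ is bounded above. It is therefore constant, and $\zeta\in V$. By (5), the given function equals $q^T\zeta+(\eta-A\zeta)^Tx$, so $\eta=A\zeta$.

(b) Put $s^k=Px^k$ and $t_k=\|s^k\|+\|F(s^k)\|$, and suppose that $t_k\to\infty$ along a subsequence. Since $\min(u_i^k,w_i^k)\le|p_i^k|$, we may assume that $x_I^k$ and $F_J(x^k)$ are bounded for a fixed partition $I,J$ of the indices.

By (5), the linear map $d\mapsto(d_I,(Ad)_J)$ on $V$ takes a value of size $O(t_k)$ at $x^k-s^k$. It takes the same value at some $d^k\in V$ with $d^k=O(t_k)$. Put $y^k=s^k+d^k$. Then $y^k$ and $F(y^k)$ are $O(t_k)$, while $y_I^k=x_I^k$ and $F_J(y^k)=F_J(x^k)$ are bounded. Along a further subsequence,

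$$
y^k/t_k\to\zeta,\qquad F(y^k)/t_k\to\eta,\qquad (y^k)^TF(y^k)/t_k\to c\in\mathbb R,
$$

with $\eta^T\zeta=0$. Dividing $(F(y^k)-F(x))^T(y^k-x)\ge0$ by $t_k$ gives $\eta^Tx+\zeta^TF(x)\le c$ for all $x$. By (a),

$$
s^k/t_k\to P\zeta=0,\qquad F(s^k)/t_k=(F(y^k)-Ad^k)/t_k\to\eta-A\zeta=0.
$$

This contradicts the definition of $t_k$. □

For line-surjective $F$ we can now compute $C$. Put

$$
B=\mathrm{Id}+A,\qquad K=\{d\in V: d\ge0,\ Ad\ge0\}.
$$

The matrix $B$ is invertible, $K$ is a polyhedral cone, and $d\circ Ad=0$ for $d\in K$. Let $\hat p$ be the unique vector in the span of $BK$ with $(Bd)^T\hat p=-q^Td$ for all $d\in K$. Proposition 1 and Lemma 4(a) give

$$
C=\{p:(Bd)^T(p-\hat p)\ge0\text{ for all }d\in K\}.
$$

For $p\in C$, let $K(p)=\{d\in K:(Bd)^T(p-\hat p)=0\}$. This is a face of $K$, and $BK(p)$ is the cone of inner normals to $C$ at $p$. Define

$$
\Sigma=\{p\in C: p\in\operatorname{span}BK(p)\}.
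$$

Geometrically, $\Sigma$ consists of the points of $C$ that are projections of the origin onto the affine hull of a face of $C$.

**Theorem 1** *Let $F$ be line-regular, and let $\{x^k\}$ have bounded values.*

*(i) The sequence is minimizing if and only if it is stationary and $\Phi(x^k)_-\to0$.*

*(ii) The sequence is stationary if and only if every accumulation point of $\{\Phi(x^k)\}$ lies in $\Sigma$. The set $\Sigma$ has at most $2^n$ points, and each is the limit of $\Phi$ along some stationary sequence.*

*(iii) All stationary sequences with bounded values are minimizing if and only if $\hat p\ge0$.*

*If $F$ is monotone and affine, every stationary sequence has bounded values.*

**Proof** By (5), at every point $x$,

$$
(Ad)^Tu+d^Tw=(Bd)^Tp+q^Td\qquad\text{for all }d\in V. \tag{6}
$$

We begin with (ii). By Lemma 4(b), every subsequence has a further subsequence along which $(p^k,v^k,z^k,Px^k)\to(\bar p,\bar v,\bar z,s)$ and each $u_i^k$ and $w_i^k$ is either bounded or tends to infinity. In view of (1), the first assertion of (ii) reduces to

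$$
\bar v+\nabla F(s)\bar z=0\quad\Longleftrightarrow\quad\bar p\in\Sigma. \tag{7}
$$

Assume the left side. Since $\bar v\circ\bar z\ge0$ and $\nabla F(s)$ is positive semidefinite, we get $\bar v\circ\bar z=0$ and $\bar z^T\nabla F(s)\bar z=0$. Line-regularity and Lemma 3 give $\bar z\in V$ and $\bar v=A\bar z$. Let

$$
I=\{i:w_i^k\to\infty\},\qquad J=\{i:u_i^k\to\infty\},
$$

$$
V_0=\{d\in V: d_i=0\text{ for }i\notin J,\ (Ad)_i=0\text{ for }i\notin I\}.
$$

By Lemma 2(b), every $i$ with $\bar p_i\ne0$ lies in $I\cup J$. Lemma 2(a) and (3) then give $\bar z\in V_0$ and $\bar p=\bar v+\bar z=B\bar z$. Also $u_I^k\to0$ and $w_J^k\to0$, so (6) shows that $V_0\cap K\subset K(\bar p)$.

Put $d^k=x^k-Px^k\in V$. The differences $d^k-u^k$ and $Ad^k-w^k$ are bounded. Hence the linear forms defining $V_0$ are bounded on $\{d^k\}$, and $d^k$ stays within a bounded distance of $V_0$. For large $k$, its projection $d$ onto $V_0$ satisfies $d_J>0$ and $(Ad)_I>0$. Thus $d$ and $d+\varepsilon\bar z$ lie in $V_0\cap K$ for small $\varepsilon>0$. It follows that $\bar z\in\operatorname{span}K(\bar p)$ and $\bar p\in\Sigma$.

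Conversely, let $\bar p=B\zeta$ with $\zeta\in\operatorname{span}K(\bar p)$. Let $d$ be the sum of a finite set of generators of $K(\bar p)$. The supports of $d$ and $Ad$ are disjoint and contain those of $\zeta$ and $A\zeta$, respectively. By (6), the sum $(Ad)^Tu^k+d^Tw^k$ of nonnegative terms tends to zero.

If $\zeta_i\ne0$, then $\bar p_i=\zeta_i$ and $w_i^k\to0$. So $u_i^k\to\infty$ by Lemma 1, and $(\bar v_i,\bar z_i)=(0,\zeta_i)$ by Lemma 2. In the same way, $(\bar v_i,\bar z_i)=((A\zeta)_i,0)$ if $(A\zeta)_i\ne0$. At the remaining indices $\bar p_i=\bar v_i=\bar z_i=0$. Thus $(\bar v,\bar z)=(A\zeta,\zeta)$, and (5) completes the proof of (7).

To count $\Sigma$, apply $d\circ Ad=0$ to the sum of the generators of $K$. It shows that at least $n$ of the $2n$ inequalities defining $K$ hold with equality throughout $K$. Hence $K$ has at most $2^n$ faces. If $p,p'\in\Sigma$ and $K(p)=K(p')$, then $p-p'$ both lies in and is orthogonal to the span of $BK(p)$, so $p=p'$. Finally, each point of $\Sigma\subset C$ is a limit of $\Phi$ along some sequence, and that sequence is stationary by (7).

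For (i), by Proposition 1 and (ii) it suffices to prove

$$
\Sigma\cap\mathbb R^n_+=\{p^*\}. \tag{8}
$$

The point $p^*\ge0$ is the only $p\in C$ with $p\in BK(p)$. In particular, it lies in $\Sigma$. Conversely, let $p=B\zeta\ge0$ with $\zeta\in\operatorname{span}K(p)$. As seen above, $\zeta$ and $A\zeta$ have disjoint supports, so both are nonnegative. Hence $\zeta\in K(p)$ and $p=p^*$.

For (iii), we must show that $\Sigma=\{p^*\}$ exactly when $\hat p\ge0$. Since $K(\hat p)=K$, we have $\hat p\in\Sigma$, which gives necessity. If $\hat p\ge0$, then $\hat p=p^*$ by (8). Every $p\in\Sigma$ satisfies $p^T(p-\hat p)=0$, so $\|p\|\le\|p^*\|$ and $p=p^*$.

Lastly, let $F$ be affine, and suppose that a stationary sequence has $\rho_k=\|p^k\|\to\infty$. Dividing $p^k,u^k,w^k,v^k,z^k$ by $\rho_k$ gives the vectors associated with the point $x^k/\rho_k$ and the map $Ax+q/\rho_k$. Their subsequential limits satisfy $\|\bar p\|=1$ and $\bar v+A^T\bar z=0$. As before, $\bar z\in V$, $\bar v=A\bar z$, $\bar v\circ\bar z=0$ and $\bar p=B\bar z$. By Lemma 2, $(\bar v^Tu^k+\bar z^Tw^k)/\rho_k\to0$. Dividing (6), with $d=\bar z$, by $\rho_k$ now gives $\|\bar p\|^2=0$, a contradiction. □

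The bound $2^n$ is attained by $F\equiv e$, for which $\Sigma=\{0,-1\}^n$.

For a monotone LCP with data $(q,M)$, the cone $K$ is the solution set of the homogeneous LCP $(0,M)$. If the LCP is solvable, then $p^*=0$. Part (iii) then says that every stationary sequence is minimizing exactly when $q$ is orthogonal to $K$.

The sign test has the following quantitative form.

**Theorem 2** *Let $F$ be line-regular. For every $\lambda$ there is a constant $c$ such that, whenever $\Psi(x)\le\lambda$,*

$$
\Psi(x)-\Psi_{\inf}\le c\left(\|\Phi(x)_-\|^2+\|\Phi(x)\|^{3/2}\,\|\nabla\Psi(x)\|^{1/2}\right). \tag{9}
$$

*If $F(x)=Mx+q$ with $M$ positive semidefinite, then (9) holds for all $x$ and $q$, with $c$ depending only on $M$. The exponent $1/2$ cannot be increased in general.*

**Proof** On the level set, $Px$ is bounded. By Lemma 3 and line-regularity, there are $L,\mu>0$ such that $\|\nabla F(x)\|\le L$ and $y^T\nabla F(x)y\ge\mu\|Py\|^2$ for all such $x$ and all $y$. In the affine case these bounds are global and depend only on $M$. Below, $\lesssim$ hides constants that depend only on $L,\mu,A,V$.

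Put $\varepsilon=(\|p\|\,\|\nabla\Psi(x)\|)^{1/2}$. By (1) and (3), $\|\nabla\Psi(x)\|\lesssim\varepsilon\lesssim\|p\|$. Multiplying (1) by $z^T$ gives

$$
v^Tz+\mu\|Pz\|^2\lesssim\varepsilon^2 .
$$

By (1) and (5), the vector $d^0=z-Pz\in V$ therefore satisfies $\|d^0-z\|+\|Ad^0-v\|\lesssim\varepsilon$.

Let $I=\{i:u_i\le w_i\}$, and let $J$ be its complement. We have $|z_i|\le\sqrt{v_iz_i}$ on $I$ and $|v_i|\le\sqrt{v_iz_i}$ on $J$. Together with (2) and (3), this gives

$$
\|z_I\|+\|v_J\|+\|u_I\|+\|w_J\|+\|v+z-p\|\lesssim\varepsilon,\qquad \|v_-\|+\|z_-\|\lesssim\|p_-\|.
$$

So $d^0$ violates the homogeneous linear system

$$
d\in K,\qquad d_I=0,\qquad (Ad)_J=0
$$

by at most a constant times $\varepsilon+\|p_-\|$. By Hoffman's theorem [8], the distance to the solution set of a consistent system of linear inequalities is at most the violation times a constant depending only on the coefficient matrix. As there are finitely many partitions $I,J$, we obtain a solution $d$ with $\|d-d^0\|\lesssim\varepsilon+\|p_-\|$. Consequently $\|d\|\lesssim\|p\|$, and

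$$
\|Bd-p\|\lesssim\varepsilon+\|p_-\|,\qquad \gamma:=(Ad)^Tu+d^Tw=(Ad)_I^Tu_I+d_J^Tw_J\lesssim\|p\|\,\varepsilon .
$$

For any $p'=\Phi(x')$, identity (6) at $x'$ and at $x$ gives $(Bd)^Tp'\ge(Bd)^Tp-\gamma$. Hence

$$
\tfrac12\|p'\|^2\ge(Bd)^Tp'-\tfrac12\|Bd\|^2\ge\tfrac12\|p\|^2-\tfrac12\|Bd-p\|^2-\gamma .
$$

Since $\varepsilon^2\lesssim\|p\|\varepsilon$, this proves (9).

For $F\equiv-1$ and $x\to\infty$, we have $\Phi(x)\to1$, $\Psi(x)-\Psi_{\inf}\sim1/(2x)$ and $|\Psi'(x)|\sim1/(2x^2)$. So the exponent is optimal. □

We close the section by showing that the line-regular maps form the largest class of monotone $C^1$ maps that is closed under affine substitutions and satisfies Theorem 1(i).

**Theorem 3** *Let $G:\mathbb R^m\to\mathbb R^m$ be monotone and $C^1$, but not line-regular. Then there is a map $F(x)=E^TG(Ex+b)+q$ on $\mathbb R^2$ with a stationary sequence that has bounded values, satisfies $\Phi(x^k)_-\to0$, and is not minimizing.*

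**Proof** Some nonconstant line function $h(t)=d^TG(b+td)$ has a critical point or is bounded at one end of $\mathbb R$. In either case there are $t_k$ with $h'(t_k)\to0$ and $h(t_k)\to\bar h\in\mathbb R$. Choose $\tau$ with $\delta=\bar h-h(\tau)\ne0$, and choose $T>|\delta|$. With $E=[d,\,-d]$ and a suitable $q$,

$$
F(x)=\big(h(x_1-x_2)-h(\tau)-T,\ \ h(\tau)-h(x_1-x_2)-T\big).
$$

Let both coordinates of $x^k$ tend to $+\infty$, with $x_1^k-x_2^k=t_k$. Then $\Phi(x^k)\to(T-\delta,T+\delta)>0$. Since $v^k\to0$ and $\nabla F(x^k)\to0$, the sequence is stationary. But $\Phi(\tau+k,k)\to(T,T)$, which has smaller norm. □

## 4 The General NCP

We now drop monotonicity. For affine maps, one half of the sign test survives.

**Proposition 2** *Let $F(x)=Mx+q$ with $M$ arbitrary. A stationary sequence with bounded values and $\Phi(x^k)_-\to0$ is minimizing.*

**Proof** Pass to a subsequence along which $(p^k,v^k,z^k)\to(\bar p,\bar v,\bar z)$ and each $u_i^k$ and $w_i^k$ is bounded or tends to infinity. As $\bar v+M^T\bar z=0$, the function $\bar v^Tx+\bar z^TF(x)$ is a constant $\ell$.

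If $\bar p_i>0$, convexity and homogeneity of $\varphi$ give $-(v_i^ka+z_i^kb)\le p_i^k\varphi(a,b)$ for large $k$ and all $(a,b)$, with equality at $(x_i^k,F_i(x^k))$. If $\bar p_i=0$, then $\bar v_i=\bar z_i=0$. Hence $-\ell\le\bar p^T\Phi(x)$ for all $x$.

Moreover, $\bar v_ix_i^k+\bar z_iF_i(x^k)\to-\bar p_i^2$. For $\bar p_i>0$, this follows from the equality case when $u_i^k,w_i^k$ are bounded, and from Lemma 2(a) otherwise. So $\ell=-\|\bar p\|^2$, and $\|\Phi(x)\|\ge\|\bar p\|$ for all $x$. □

For nonlinear maps we return to the hypothesis of [7]. The form below follows from [7, Definition 1] when that definition is applied to subsequences, as it is in the proof given there.

**Definition 2** *A sequence with bounded values is* asymptotically regular *if the following holds on every subsequence with $p^k\to\bar p$ and $\frac12\|\bar p\|^2>\Psi_{\inf}$. Let $\zeta^k\to\bar\zeta$, where $\zeta^k$ has the same componentwise signs as $p^k$ and $\bar\zeta\circ\bar p\ne0$. Then there are $y^k\to\bar y$ such that $y^k\circ\zeta^k\ge0$ for large $k$, $\bar y\circ\bar p\ne0$, and*

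$$
\liminf_k\,(y^k)^T\nabla F(x^k)\zeta^k\ge0,
$$

*with strict inequality if $\bar y^T\bar\zeta>0$.*

A set of matrices is *uniformly positive definite* if there is $\mu>0$ such that $y^TMy\ge\mu\|y\|^2$ for all its members $M$ and all $y$. If the Jacobians along a sequence with bounded values form such a set, the choice $y^k=\zeta^k$ shows that the sequence is asymptotically regular.

As in [7], $\nabla F$ is *uniformly continuous near* $\{x^k\}$ if

$$
\omega(t)=\sup_k\ \sup_{\|y-x^k\|\le t}\|\nabla F(y)-\nabla F(x^k)\|\to0\qquad\text{as }t\downarrow0 .
$$

For a line-surjective map and a sequence with bounded values, Lemmas 3 and 4(b) give both this property and the Jacobian bound. In particular, both assumptions can be deleted from [7, Theorem 2] for every monotone polynomial map.

Without monotonicity, the Jacobian bound cannot be deleted even for cubic maps. Take

$$
F(x)=\big(x_1+\tfrac13x_2^3,\ \ x_2^2(1-x_1)-x_2\big),\qquad x^k=(1-k^{-1}-k^{-4},\ k).
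$$

The origin solves the NCP. We have $F_1(x^k)\sim k^3/3$, $F_2(x^k)=k^{-2}$, and

$$
\nabla F(x^k)=\begin{pmatrix}1&-k^2\\k^2&1+2k^{-3}\end{pmatrix}.
$$

These matrices are uniformly positive definite. Both $p^k$ and $v^k$ tend to $(-1,0)$, while $z_1^k=O(k^{-6})$ and $k^2z_2^k\to-1$. By (1), the sequence is stationary. It is asymptotically regular, and yet $\Psi(x^k)\to\frac12$.

**Definition 3** *A set $\mathcal M$ of matrices is* controlled *on $U\subset\{1,\dots,n\}$ if there is a constant $c$ such that*

$$
\|\eta\|\le c\,(\|\zeta\|+\|\eta+M\zeta\|)
$$

*whenever $M\in\mathcal M$, $\eta\circ\zeta\ge0$ and $\eta_i=0$ for $i\notin U$.*

Every set is controlled on $U=\emptyset$, and every bounded set is controlled on every $U$. The latter remains true if arbitrary nonnegative diagonal matrices $\Lambda$ are added to its members, because $\|\eta\|\le\|\eta+\Lambda\zeta\|$. Thus the next theorem covers the bounded Jacobians of [7], the upper bound on $F$ used in [13], and cases where neither bound holds.

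**Theorem 4** *Let $\{x^k\}$ have bounded values, and let $\{F_i(x^k)\}$ be bounded above for each $i\notin U$.*

*(i) If $\{x^k\}$ is asymptotically regular and stationary, and $\{\nabla F(x^k)\}$ is controlled on $U$, then $\{x^k\}$ is minimizing.*

*(ii) If $\{x^k\}$ is minimizing and $\nabla F$ is uniformly continuous near it, then*

$$
\sigma_k:=\frac{\|\nabla\Psi(x^k)\|}{1+\|\nabla F(x^k)\|}\to0 .
$$

**Proof** If (i) fails, then $(p^k,v^k,z^k)\to(\bar p,\bar v,\bar z)$ along a subsequence, with $\frac12\|\bar p\|^2>\Psi_{\inf}$.

The argument of [7] shows that $\bar z=0$. Indeed, otherwise $\bar z\circ\bar p\ne0$ by (3), and Definition 2 applies with $\zeta^k=z^k$. Then $\bar y\circ\bar z\ge0$ and $\bar y\circ\bar v\ge0$, while $(y^k)^T\nabla F(x^k)z^k\to-\bar y^T\bar v$ by (1). This forces $\bar y\circ\bar v=\bar y\circ\bar z=0$. So $\bar y\circ\bar p=0$ by (3), a contradiction.

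By Lemma 2(b), $F_i(x^k)\to\infty$ whenever $\bar p_i\ne0$, so $\bar v$ vanishes outside $U$. Apply Definition 3 with $\zeta=z^k$, and with $\eta$ equal to $v^k$ on $U$ and zero elsewhere. We get $\bar v=0$. Hence $\bar p=0$, a contradiction.

For (ii) we use a descent argument, in the spirit of [4]. The gradient of $\varphi^2$ is Lipschitz, since it is homogeneous of degree one and smooth off the origin. Choose $h^k$ of norm $(1+\|\nabla F(x^k)\|)^{-1}$ with $\nabla\Psi(x^k)^Th^k=\sigma_k$. Then $\|F'(x^k)h^k\|\le1$ and

$$
\|F(x^k-th^k)-F(x^k)+tF'(x^k)h^k\|\le t\,\omega(t).
$$

As $\{z^k\}$ is bounded, there is a constant $c$ such that, for all $k$ and all small $t>0$,

$$
\Psi_{\inf}\le\Psi(x^k-th^k)\le\Psi(x^k)-t\sigma_k+c\,t\,(\omega(t)+t).
$$

Thus $\limsup_k\sigma_k\le c(\omega(t)+t)$. Now let $t\downarrow0$. □

For uniformly positive definite Jacobians, control has an explicit form and is also necessary.

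**Theorem 5** *Let $\mathcal M$ be uniformly positive definite, and let $U\subset\{1,\dots,n\}$. The following are equivalent.*

*(a) $\sup_{M\in\mathcal M}\|M_{IJ}M_{JJ}^{-1}\|<\infty$ for every partition of the indices into nonempty sets $I,J$ with $I\subset U$.*

*(b) $\mathcal M$ is controlled on $U$.*

*(c) For every $C^1$ map $F$, a stationary sequence with bounded values is minimizing whenever $\nabla F(x^k)\in\mathcal M$ for all $k$ and $\{F_i(x^k)\}$ is bounded above for $i\notin U$.*

*If (a) fails, then (c) fails for a strictly monotone $C^\infty$ map with $F(0)=0$.*

**Proof** Theorem 4 shows that (b) implies (c).

Assume (a). We use the matrices that occur in the error bounds of Chen and Xiang [3]. Given $\eta,\zeta$ as in Definition 3, write $\eta=D\xi$ and $\zeta=(\mathrm{Id}-D)\xi$. Here $\xi=\eta+\zeta$, and $D$ is diagonal with entries $\delta_i\in[0,1]$ that vanish outside $U$. Then

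$$
g:=\eta+M\zeta=H(\delta)\xi,\qquad H(\delta)=D+M(\mathrm{Id}-D).
$$

Fix $g$ and let $\delta$ vary. The determinant of $H(\delta)$ is affine in each $\delta_j$. At the vertex whose entries are one on $I\subset U$ and zero on the complement $J$, it equals $\det M_{JJ}>0$, read as $1$ if $J$ is empty. By Cramer's rule, $\eta_i\det H(\delta)$ is also affine in each $\delta_j$. So $\eta_i$ is a convex combination of its values at the vertices. At a vertex, $\eta_J=0$ and $\eta_I=g_I-M_{IJ}M_{JJ}^{-1}g_J$. Hence $\|\eta\|\le c\|g\|$, and (b) holds.

Now suppose that (a) fails for $I,J$. By uniform positive definiteness, we can choose $M^k\in\mathcal M$ and $f^k\in\mathbb R^J$ with

$$
M^k_{JJ}f^k\to0,\qquad f^k\to0,\qquad M^k_{IJ}f^k\to-\xi,\qquad\|\xi\|=1 .
$$

After changing the sign of $f^k$ if necessary, $\xi$ has a positive component. So there is a vector $a>0$ with $a^T\xi=1$. Let $d=e_J/\|e_J\|$ and $\Pi=\mathrm{Id}-dd^T$, and define

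$$
G_I(x)=x_I+(d^Tx_J)\,a,\qquad G_J(x)=\Pi x_J+\big(1-a^Tx_I-\exp(-d^Tx_J)\big)d .
$$

Then $G(0)=0$. The off-diagonal blocks of $G'$ cancel in its symmetric part, so $G'$ is positive definite everywhere. Set

$$
x_I^k=\big(1-d^Tf^k-\exp(-t_k)\big)\xi,\qquad x_J^k=t_kd+\Pi f^k ,
$$

so that $G_J(x^k)=f^k$. For fixed $k$, as $t_k\to\infty$, all components of $x_J^k$ and $G_I(x^k)$ tend to $+\infty$. By Lemma 2(a), the vectors associated with $x^k$ and $G$ then satisfy

$$
v^k\to\big(-(1-d^Tf^k)\xi,\ 0\big),\qquad z^k\to(0,\ -f^k),\qquad p^k-v^k-z^k\to0 .
$$

We may therefore fix $t_1\ge2$ and $t_{k+1}\ge t_k+2$ so large that, as $k\to\infty$,

$$
v^k+M^kz^k\to0,\qquad p^k\to(-\xi,0). \tag{10}
$$

It remains to prescribe the Jacobians, which we do with a standard logarithmic cutoff. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\varepsilon_k\in(0,1)$, put

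$$
\chi_k(h)=\vartheta\big(\varepsilon_k\log(\varepsilon_k/\|h\|)\big),\qquad \chi_k(0)=1 .
$$

This function is smooth, equals $1$ near $0$, and vanishes for $\|h\|\ge\varepsilon_k$. It satisfies $\|h\|\,\|\nabla\chi_k(h)\|\le\varepsilon_k\max|\vartheta'|$. Define

$$
F(x)=G(x)+\sum_k\chi_k(x-x^k)\,\big((M^k)^T-G'(x^k)\big)(x-x^k).
$$

The summands are supported in a locally finite family of disjoint balls that avoid the origin. On the $k$th ball, $F'$ differs from a convex combination of $G'(x^k)$ and $(M^k)^T$ by an error that tends to zero uniformly with $\varepsilon_k$. Choosing each $\varepsilon_k$ small makes $F'$ positive definite everywhere, so $F$ is strictly monotone.

We have $F(0)=0$, $F(x^k)=G(x^k)$ and $\nabla F(x^k)=M^k$. Only the components $F_i(x^k)$ with $i\in I\subset U$ are unbounded. By (1) and (10), the sequence is stationary and $\Psi(x^k)\to\frac12>0=\Psi_{\inf}$. So (c) fails. □
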